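# A Polynomial Gap Between Linear and Nonlinear External Codes for Multiple Unicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple unicast communication through a network whose network code is linear over a finite field and cannot be changed, that is, through a linear deterministic interference channel. For every finite field and every $\varepsilon>0$, we construct such channels with an arbitrarily large number $n$ of source-terminal pairs and $O(n)$ edges at each source and terminal. On these channels, nonlinear external codes give every pair its interference-free rate with zero error, while vector-linear codes of every block length lose a factor of at least $n^{1/9-\varepsilon}$ in sum rate. In characteristic 2 the factor improves to $n^{1/7-\varepsilon}$, on integer channels for which linear codes are optimal in every odd characteristic. Using the polynomial Freiman–Ruzsa theorem, we also construct integer channels whose sum capacity under arbitrary codes is polynomially smaller in even than in odd characteristic. In even characteristic, reversing these channels increases their sum capacity polynomially.

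## 1 Introduction

When the intermediate nodes of a network apply a fixed linear network code, the sources and terminals see a linear deterministic interference channel. Their only remaining choice is that of their codebooks, or *external codes*. Kschischang, Manganiello, Ravagnani and Savary [1] formalized this problem for arbitrary codebooks, proved an outer bound, and gave a two-user example whose rate region depends on the field characteristic.

Because the channel is linear, it is natural to expect linear external codes to be close to optimal. They are optimal for a single source [2, 3] and for two source-terminal pairs [4, 5]. For more pairs, the standard interference alignment schemes are linear as well [6, 7, 8], although over the real numbers codebooks with unusual sumsets are known to be useful [9, 10].

If the *network code* may also be designed, linear coding is known to be insufficient [11], even by polynomial factors [12, 13]. Those constructions let the intermediate nodes compute over fields of different characteristics, which is impossible once the network code is fixed. We are not aware of an earlier polynomial separation between linear and nonlinear external codes over a fixed finite field.

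This paper has three contributions.

1. Over every finite field, we construct channels with arbitrarily many pairs $n$ whose sum capacity is at least $n^{1/9-\varepsilon}$ times the best vector-linear sum rate (Theorem 12). We determine their rate regions exactly.
2. We construct integer channels on which linear codes are optimal in odd characteristic and lose a factor of at least $n^{1/7-\varepsilon}$ in even characteristic (Theorem 14).
3. We show that the sum capacity itself, with arbitrary codes, can change by a factor $n^{c}$ when the characteristic changes, or when the network is reversed in even characteristic (Theorem 19). Here $c>0$ is a small absolute constant. For linear codes, reversal has no effect [14].

In all three constructions, the number of edges at a source or terminal grows with $n$.

The idea is to show each terminal three symbols of each interfering source, and to arrange that the interference is a *majority-like* function of these symbols. In characteristic $p$ there is a polynomial of degree $p$ that computes the $p$-th power of the majority. No additive map behaves in this way. We use the line identities of Reed–Muller codes to force an additive code of high rate to imitate such a function.

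Several tools are borrowed. Decoding along random lines is classical in the theory of locally decodable codes [15], and our binary example uses a lifted code [16]. Lemma 9 is a standard extremal argument of Harder–Narasimhan type. The square-root form of our outer bound is modelled on lower bounds for simultaneous messages [17]. The third contribution relies on the theorem of Gowers, Green, Manners and Tao [18], which was used to obtain entropy growth in coding theory in [19]. The first two contributions are elementary.

Section 2 recalls the model and states the problem. Section 3 constructs the channels and their nonlinear codes. Section 4 proves an outer bound for additive codes and deduces the main result. Section 5 treats the field characteristic and network reversal.

## 2 Communication Model and Problem Formulation

In what follows, $p$ is a prime and $q$ is a prime power. Vectors are rows, and $\mathbb E_\sigma$ denotes a uniform average over $\sigma$. We use the model of [1].

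**Definition 1.** A *$q$-ary linear multiple unicast channel* ($q$-LMUC) is a tuple $\mathcal L=(n,\boldsymbol s,\boldsymbol t,F)$, where $F$ is a block matrix with blocks $F_{j,i}\in\mathbb F_q^{s_j\times t_i}$ for $1\le i,j\le n$. In $m$ channel uses, source $j$ emits $x_j\in\mathbb F_{q^m}^{s_j}$ and terminal $i$ observes
$$z_i=\sum_{j=1}^n x_jF_{j,i}.$$

Every $q$-LMUC is induced by an acyclic network with a fixed linear network code [1]. If $F$ has integer entries, we call $\mathcal L$ an *integer LMUC* and write $\mathcal L_q$ for its reduction to $\mathbb F_q$.

**Definition 2.** An *$m$-code* is a product $C=C_1\times\cdots\times C_n$ of non-empty sets $C_i\subseteq\mathbb F_{q^m}^{s_i}$. Its *rate* is the vector with entries $\alpha_i=\log_{q^m}|C_i|$. The code is

- *unambiguous* if $z_i$ determines $x_i$ for every $i$, as $(x_1,\dots,x_n)$ ranges over $C$;
- *additive* if every $C_i$ is an additive subgroup;
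- *linear* if every $C_i$ is an $\mathbb F_{q^m}$-subspace.

The *achievable rate region* $\mathcal R(\mathcal L)$ is the closure of the set of rates of unambiguous $m$-codes, over all $m\ge1$. Restricting to additive codes gives $\mathcal R^{\rm add}(\mathcal L)$. The maxima of $\sum_i\alpha_i$ on these regions are denoted by $\Sigma(\mathcal L)$ and $\Sigma^{\rm add}(\mathcal L)$.

**Remark 3.** Additive codes include all vector-linear schemes over $\mathbb F_q$ or its subfields, with any number of symbol extensions. No restriction is placed on the decoders. Tolerating a small error probability does not help additive codes. Indeed, for uniform codewords, $x_i$ given $z_i$ is uniform on a coset of a fixed subgroup, so the error probability of an optimal decoder is either $0$ or at least $1/2$.

Every achievable rate satisfies $\alpha_i\le\operatorname{rank}F_{i,i}$, and a pair that communicates alone attains this value with a linear code. Hence $\Sigma\le n\,\Sigma^{\rm add}$.

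**Problem Formulation.** Fix the field $\mathbb F_q$. Is the ratio $\Sigma/\Sigma^{\rm add}$ bounded by a constant, or at least by a slowly growing function of $n$, over all $q$-LMUCs?

## 3 A Family of Channels and Its Achievable Rate Region

Our channels are assembled from a list of linear forms that is the same for every source.

**Definition 4.** A *template* $\mathcal T$ of arity $h\in\{2,3\}$ consists of a finite set $\Omega$, a non-empty subset $Y\subseteq\Omega$, and integer linear forms in $s$ variables
$$u_\sigma\quad(\sigma\in\Omega),\qquad\qquad \varphi_\tau\quad(\tau=(\tau_1,\dots,\tau_h)\in\Omega^h).$$
We write $M=|\Omega|$ and $N=|Y|$. A set $D\subseteq\mathbb F_{q^m}^s$ is *admissible* if, for $x\in D$,

- **(A1)** the values $u_y(x)$, $y\in Y$, determine $x$;
- **(A2)** for each $\tau$, the values $u_{\tau_1}(x),\dots,u_{\tau_h}(x)$ determine $\varphi_\tau(x)$.

Let $k\ge2$ be an integer and let $P\ge\max\{k,NM^h\}$ be a prime. We index $n=kP$ users by $\{0,\dots,k-1\}\times\mathbb F_P$. Give each pair $(y,\tau)\in Y\times\Omega^h$ its own slope $\lambda\in\mathbb F_P$. The *cliques of type $(y,\tau)$* are the sets
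$$\{(a,\,b+\lambda a): 0\le a<k\},\qquad b\in\mathbb F_P.$$
The cliques of one type partition the users into $n/k$ sets of size $k$. Two distinct users lie in at most one common clique, since they determine its slope. Let $\Gamma_i(y,\tau)$ be the clique of type $(y,\tau)$ containing user $i$.

**Definition 5.** In the integer LMUC $\mathcal L(\mathcal T,k,P)$, each source emits $s$ symbols. Terminal $i$ observes:

1. for each $(y,\tau)$ and each $j\in\Gamma_i(y,\tau)\setminus\{i\}$, the $h$ symbols $u_{\tau_1}(x_j),\dots,u_{\tau_h}(x_j)$;
2. for each $y\in Y$, the symbol
$$u_y(x_i)+\sum_{\tau\in\Omega^h}\ \sum_{j\in\Gamma_i(y,\tau)\setminus\{i\}}\varphi_\tau(x_j).\tag{1}$$

Each terminal thus observes $N+h(k-1)NM^h\le3n$ symbols.

**Proposition 6.** Let $\mathcal L=\mathcal L(\mathcal T,k,P)$, and let $D\subseteq\mathbb F_{q^m}^s$ be admissible with $|D|=q^{mN}$. Then $D^n$ is unambiguous and $\mathcal R(\mathcal L_q)=[0,N]^n$. If $D$ is a subspace, then also $\mathcal R^{\rm add}(\mathcal L_q)=[0,N]^n$.

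*Proof.* By (A2), terminal $i$ can compute every term $\varphi_\tau(x_j)$ in (1). It subtracts these terms and recovers $x_i$ by (A1). Repeating the code and passing to subcodes gives a dense set of rates in $[0,N]^n$. These subcodes can be taken additive when $D$ is a subspace. Conversely, $\alpha_i\le\operatorname{rank}F_{i,i}\le N$. ∎

The next definition singles out the templates on which additive codes will fail.

**Definition 7.** Let $Q$ be a power of $p$, and let $\mathcal T$ be a template with $\Omega=\mathbb F_Q^r$. Define forms $g(\tau_1,\tau_2,\tau_3)$ by
$$g(\tau_1,\tau_2,\tau_3)=\begin{cases}\varphi_{(\tau_1,\tau_2,\tau_3)}&\text{if }h=3,\\ \varphi_{(\tau_1,\tau_2)}+\varphi_{(\tau_2,\tau_3)}+\varphi_{(\tau_3,\tau_1)}&\text{if }h=2.\end{cases}$$
We call $\mathcal T$ a *majority template in characteristic $p$* if the following identities of forms hold modulo $p$, for all $y,d,\sigma,\sigma'\in\Omega$:

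- **(M1)** $\sum_{c\in\mathbb F_Q}g(y+cd,\sigma,\sigma')=0$, and likewise in the second and third arguments;
- **(M2)** $g(\sigma,y,y)=g(y,\sigma,y)=g(y,y,\sigma)=u_y$.

**Proposition 8.** For all $Q=p^e$ and $r\ge1$, there is a majority template in characteristic $p$ with
$$h=3,\qquad \Omega=\mathbb F_Q^r,\qquad s\le M^3,\qquad N\ge\frac{(Q/2p)^r}{r!}.$$
For every power $q$ of $p$, it has an admissible set $D\subseteq\mathbb F_{q^e}^s$ of size $q^{eN}$.

*Proof.* For a function $x$ on $\Omega^3$, put $\varphi_\tau(x)=x(\tau)$ and $u_\sigma(x)=x(\sigma,\sigma,\sigma)$. Then (M1) and (M2) are linear equations in $x$ over $\mathbb F_p$. Choose a basis of their solution space, whose dimension we call $s$. For any extension field $K$ of $\mathbb F_p$, this identifies the $K$-valued solutions with $K^s$. Write the forms in this basis and lift their coefficients to integers. Then (M1) and (M2) hold by construction.

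Let $\delta=\lfloor(Q-2)/p\rfloor$ and
$$N=\binom{\delta+r}{r}\ge\frac{(\delta+1)^r}{r!}\ge\frac{(Q/2p)^r}{r!}.$$
Since $\delta<Q$, polynomials of total degree at most $\delta$ in $r$ variables are determined by their values on $\Omega$. Let $Y\subseteq\Omega$ be a set of $N$ points whose values already determine them.

Consider the polynomial
$$\mu(a,b,c)=a^p-(a-b)(a-c)^{p-1}.$$
In characteristic $p$ it satisfies
$$\mu(a,b,b)=\mu(b,a,b)=\mu(b,b,a)=b^p.\tag{2}$$
The field $\mathbb F_{q^e}$ contains $\mathbb F_Q$. For each polynomial $f$ over $\mathbb F_{q^e}$ of total degree at most $\delta$, define
$$x_f(\tau_1,\tau_2,\tau_3)=\mu\big(f(\tau_1),f(\tau_2),f(\tau_3)\big).$$
By (2), $x_f$ satisfies (M2), and $u_\sigma(x_f)=f(\sigma)^p$. If one argument is set to $y+cd$, then $x_f$ becomes a polynomial in $c$ of degree at most $p\delta\le Q-2$. Such a polynomial sums to zero over $\mathbb F_Q$, so $x_f$ satisfies (M1).

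Let $D$ be the set of all $x_f$. The Frobenius map is injective, so $u_\sigma(x_f)$ determines $f(\sigma)$. This gives (A2). Together with the choice of $Y$, it also gives (A1) and $|D|=q^{eN}$. ∎

## 4 An Outer Bound for Additive Codes

An additive map $\psi$ with $\psi(a,b,b)=\psi(b,a,b)=\psi(b,b,a)=\psi(b,b,b)$ for all $a,b$ is zero. Indeed,
$$\psi(a,b,c)=\psi(a,0,0)+\psi(0,b,0)+\psi(0,0,c)=0.$$
In this section we turn this observation into an outer bound. Two preliminary results are needed.

**Notation.** Fix a majority template in characteristic $p$, an $\mathbb F_p$-space $W$ of finite dimension $w$, and a subspace $V\subseteq W^s$. All dimensions are over $\mathbb F_p$. The forms of the template act as linear maps $W^s\to W$. For $\tau\in\Omega^h$, let
$$J_\tau(V)=\varphi_\tau\big(V\cap\ker u_{\tau_1}\cap\cdots\cap\ker u_{\tau_h}\big)\subseteq W.$$
This is the interference that a source with codebook $V$ can cause without changing the $h$ symbols it reveals.

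A *gauge* is a monotone function $\omega$ on the subspaces of $W$ such that $0\le\omega(J)\le\dim J$ and $\omega(J+J')\le\omega(J)+\omega(J')$.

The first lemma finds a large subspace of $V$ on which a few linear conditions barely affect a random symbol.

**Lemma 9.** For every $L>0$ there is a subspace $V^0\subseteq V$ of codimension at most $Lw$ such that every subspace $U\subseteq V^0$ satisfies
$$\mathbb E_{\sigma\in\Omega}\big[\dim u_\sigma(V^0)-\dim u_\sigma(U)\big]\le\frac{\dim V^0-\dim U}{L}.$$

*Proof.* Let $V^0$ maximize $\dim U-L\,\mathbb E_\sigma\dim u_\sigma(U)$ over the subspaces $U\subseteq V$. Comparing with $U=V$ gives the bound on the codimension. Comparing with $U\subseteq V^0$ gives the inequality. ∎

**Lemma 10.** Let $V^0$ be as in Lemma 9. For every $y\in\Omega$ and every gauge $\omega$,
$$\omega\big(u_y(V^0)\big)\le3Q^3\left(\frac wL+\mathbb E_{\tau\in\Omega^h}\,\omega\big(J_\tau(V)\big)\right).$$

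*Proof.* For $\tau\in\Omega^3$, let $I_\tau=J_\tau(V)$ if $h=3$, and let $I_\tau=J_{(\tau_1,\tau_2)}(V)+J_{(\tau_2,\tau_3)}(V)+J_{(\tau_3,\tau_1)}(V)$ if $h=2$. In both cases $\mathbb E\,\omega(I_\tau)\le3\,\mathbb E\,\omega(J_\tau(V))$, and
$$v\in V,\quad u_{\tau_1}(v)=u_{\tau_2}(v)=u_{\tau_3}(v)=0\quad\Longrightarrow\quad g(\tau)(v)\in I_\tau.\tag{3}$$

Choose $d_1,d_2,d_3\in\Omega$ independently and uniformly. For $a\in\{1,2,3\}$ and $c\in\mathbb F_Q^*$, put $\sigma(a,c)=y+cd_a$. Let $U_a$ consist of the $v\in V^0$ with $u_y(v)=0$ and $u_{\sigma(b,c)}(v)=0$ for all $b\ne a$ and all $c$. Its codimension in $V^0$ is at most $2Qw$. The point $\sigma(a,c)$ is uniform and independent of $U_a$, so Lemma 9 gives
$$\mathbb E\big[\dim u_{\sigma(a,c)}(V^0)-\dim u_{\sigma(a,c)}(U_a)\big]\le\frac{2Qw}{L}.$$
There are fewer than $3Q$ pairs $(a,c)$. Hence the subspace
$$V^1=\{v\in V^0: u_{\sigma(a,c)}(v)\in u_{\sigma(a,c)}(U_a)\text{ for all }a,c\}$$
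has expected codimension at most $6Q^2w/L$ in $V^0$.

Fix $v\in V^1$. For each $(a,c)$, choose $v_{a,c}\in U_a$ with $u_{\sigma(a,c)}(v_{a,c})=u_{\sigma(a,c)}(v)$. For $\boldsymbol c=(c_1,c_2,c_3)\in(\mathbb F_Q^*)^3$, let
$$\tau(\boldsymbol c)=\big(\sigma(1,c_1),\sigma(2,c_2),\sigma(3,c_3)\big).$$
The vector $v-v_{1,c_1}-v_{2,c_2}-v_{3,c_3}$ is killed by $u_\sigma$ for each of these three points $\sigma$. By (3),
$$g(\tau(\boldsymbol c))(v)-\sum_{a=1}^3g(\tau(\boldsymbol c))(v_{a,c_a})\in I_{\tau(\boldsymbol c)}.\tag{4}$$

We sum (4) over all $\boldsymbol c$. By (M1), summing over $c_a\ne0$ replaces the $a$-th argument of $g$ by $y$ and changes the sign. The first term of (4) therefore sums to $-g(y,y,y)(v)=-u_y(v)$. In the term with $a=1$, the vector $v_{1,c_1}$ does not depend on $c_2$ or $c_3$. By (M1) and (M2), this term sums to
$$\sum_{c_1\neq0}g\big(\sigma(1,c_1),y,y\big)(v_{1,c_1})=\sum_{c_1\neq0}u_y(v_{1,c_1})=0,$$
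because $u_y$ vanishes on $U_1$. The terms with $a=2,3$ sum to zero in the same way.

We have shown that $u_y(V^1)\subseteq\sum_{\boldsymbol c}I_{\tau(\boldsymbol c)}$. Consequently
$$\omega\big(u_y(V^0)\big)\le\dim(V^0/V^1)+\sum_{\boldsymbol c}\omega\big(I_{\tau(\boldsymbol c)}\big).$$
Each $\tau(\boldsymbol c)$ is uniform on $\Omega^3$. Taking expectations and using $6Q^2\le3Q^3$ proves the lemma. ∎

We can now prove the outer bound. It does not depend on the block length.

**Theorem 11.** Let $\mathcal T$ be a majority template in characteristic $p$, let $\mathcal L=\mathcal L(\mathcal T,k,P)$, and let $q$ be a power of $p$. Then
$$\Sigma^{\rm add}(\mathcal L_q)\le n\left(k+\frac{6NQ^3}{k}\right).$$

*Proof.* Let $V_1\times\cdots\times V_n$ be an unambiguous additive $m$-code. Take $W=\mathbb F_{q^m}$, so that $\alpha_i=\dim V_i/w$. Put
$$Z_{i,y}=\sum_{\tau\in\Omega^h}\ \sum_{j\in\Gamma_i(y,\tau)\setminus\{i\}}J_\tau(V_j),\qquad\quad\omega_{i,y}(J)=\dim\big((J+Z_{i,y})/Z_{i,y}\big).$$
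Each $\omega_{i,y}$ is a gauge. We use the following fact, which is proved at the end.

**Claim.** The map $V_i\to\bigoplus_{y\in Y}W/Z_{i,y}$ given by $v\mapsto(u_y(v))_{y\in Y}$ is injective.

Apply Lemmas 9 and 10 to $V_i$ with $L=k$. Using the Claim for the subspace $V_i^0$, we obtain
$$\dim V_i\le kw+\sum_{y\in Y}\omega_{i,y}\big(u_y(V_i^0)\big)\le kw+3Q^3\sum_{y\in Y}\left(\frac wk+\mathbb E_\tau\,\omega_{i,y}\big(J_\tau(V_i)\big)\right).\tag{5}$$

Let $\Gamma=\{i_1,\dots,i_k\}$ be a clique of type $(y,\tau)$, and let $B_l=J_\tau(V_{i_1})+\cdots+J_\tau(V_{i_l})$, with $B_0=0$. Since $Z_{i_l,y}\supseteq B_{l-1}$,
$$\sum_{i\in\Gamma}\omega_{i,y}\big(J_\tau(V_i)\big)\le\sum_{l=1}^k\dim(B_l/B_{l-1})\le w.$$
There are $n/k$ cliques of each type. Summing (5) over $i$ therefore gives $\sum_i\dim V_i\le nw\,(k+6NQ^3/k)$, as required.

To prove the Claim, let $v\in V_i$ satisfy $u_y(v)\in Z_{i,y}$ for all $y\in Y$. Each user $j\neq i$ belongs to $\Gamma_i(y,\tau)$ for at most one type $(y,\tau)$. By the definition of $Z_{i,y}$, we can thus choose codewords $x_j\in V_j$ whose symbols revealed to terminal $i$ are zero, and for which the double sum in (1) equals $-u_y(v)$ for every $y$. With $x_i=v$, terminal $i$ observes the zero vector. It also observes zero when all sources emit zero. Unambiguity gives $v=0$. ∎

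Combining this bound with Section 3 gives our main result.

**Theorem 12.** Let $p$ be a prime and $\varepsilon>0$. For arbitrarily large $n$, there is an integer LMUC $\mathcal L$ with $n$ pairs and all $s_i,t_i\le3n$, and an integer $N\geq1$, such that for every power $q$ of $p$,
$$\mathcal R(\mathcal L_q)=[0,N]^n\qquad\text{and}\qquad\Sigma(\mathcal L_q)\ge n^{1/9-\varepsilon}\;\Sigma^{\rm add}(\mathcal L_q).$$
The rate $(N,\dots,N)$ is attained by an unambiguous $m$-code with $m\le\log_2n$.

*Proof.* Fix $r\ge4$ and take the template of Proposition 8 with $Q=p^e$. We keep the arity $h=3$ as a parameter for later use. Let $k=\lceil\sqrt{NQ^3}\,\rceil$, and let $P$ be a prime between $M^{h+1}$ and $2M^{h+1}$. Since $N\le M=Q^r$, we have $k\le2Q^{(r+3)/2}\le P$ and $NM^h\le P$. So $\mathcal L=\mathcal L(\mathcal T,k,P)$ is defined, and
$$M^{h+1}\le n\le4Q^{((2h+3)r+3)/2}.$$
In particular $s\le n$ and $e\le\log_2n$. Proposition 6 gives the rate region and the code, with $m=e$.

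Theorem 11 gives $\Sigma^{\rm add}(\mathcal L_q)\le8n\sqrt{NQ^3}$. Therefore
$$\frac{\Sigma(\mathcal L_q)}{\Sigma^{\rm add}(\mathcal L_q)}\ge\frac18\sqrt{\frac N{Q^3}}\ge c_{p,r}\,Q^{(r-3)/2}\ge c'_{p,r}\;n^{\frac{r-3}{(2h+3)r+3}},\tag{6}$$
with positive constants that do not depend on $Q$. As $r\to\infty$, the last exponent tends to $1/(2h+3)=1/9$. Choose $r$ so that it exceeds $1/9-\varepsilon$, and then let $Q$ grow. ∎

## 5 The Role of the Field Characteristic

In characteristic 2, the polynomial $\mu$ equals $ab+bc+ca$, a sum of functions of two variables. This allows a template of arity 2, which we can also compare across fields.

**Example 13.** Let $Q$ be a power of 2 and $\Omega=\mathbb F_Q^r$. Consider the binary code of all $f:\Omega\to\mathbb F_2$ with $\sum_{c\in\mathbb F_Q}f(y+cd)=0$ for all $y,d\in\Omega$. Its dimension $N$ equals that of the space of $\mathbb F_Q$-valued solutions of the same equations. That space contains all polynomials of total degree at most $Q-2$, so $N\ge(Q/2)^r/r!$.

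Let $Y$ be an information set of this code. For $\sigma\in\Omega$, let $\ell_\sigma\in\{0,1\}^Y$ be the vector with $f(\sigma)\equiv\sum_{y\in Y}\ell_{\sigma,y}f(y)\pmod 2$ for all codewords $f$. For $y\in Y$, $\ell_y$ is the $y$-th unit vector. Every $\ell_\sigma$ is nonzero, because the constant function $1$ is a codeword.

The variables of the template are the $s=N(N+1)/2$ entries of a symmetric $N\times N$ matrix $X$. The forms are
$$u_\sigma(X)=\ell_\sigma X\ell_\sigma^{\top},\qquad\varphi_{(\sigma,\sigma')}(X)=\ell_\sigma X\ell_{\sigma'}^{\top}.$$
Their coefficients lie in $\{0,1,2\}$.

This is a majority template in characteristic 2. In (M1), the two terms of $g$ involving the moving point sum to zero because $\sum_c\ell_{y+cd}\equiv0\pmod 2$, and the third term is repeated $Q$ times. For (M2), the symmetry of $X$ gives $g(\sigma,y,y)=u_y+2\varphi_{(\sigma,y)}$, and $g$ is invariant under cyclic shifts of its arguments.

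**Theorem 14.** Let $\varepsilon>0$. For arbitrarily large $n$, there is an integer LMUC $\mathcal L$ with $n$ pairs, all $s_i,t_i\le3n$ and entries in $\{0,1,2\}$, and an integer $N\geq1$, such that $\mathcal R(\mathcal L_q)=[0,N]^n$ for every $q$. Moreover:

1. If $q$ is odd, the rate $(N,\dots,N)$ is attained by a linear code, and $\mathcal R^{\rm add}(\mathcal L_q)=\mathcal R(\mathcal L_q)$.
2. If $q$ is even, this rate is attained by a nonlinear $1$-code, and $\Sigma(\mathcal L_q)\ge n^{1/7-\varepsilon}\,\Sigma^{\rm add}(\mathcal L_q)$.

*Proof.* We use the template of Example 13.

For $q$ even, let $D=\{v^\top v:v\in\mathbb F_q^N\}$. On this set,
$$u_\sigma=(\ell_\sigma\cdot v)^2,\qquad\varphi_{(\sigma,\sigma')}=(\ell_\sigma\cdot v)(\ell_{\sigma'}\cdot v).$$
Squaring is injective, so $D$ is admissible of size $q^N$.

For $q$ odd, take $m$ with $q^m>M$. Then $M$ hyperplanes cannot cover $\mathbb F_{q^m}^N$, so there is a vector $b$ with $\ell_\sigma\cdot b\ne0$ for all $\sigma$. Let $D=\{b^\top v+v^\top b:v\in\mathbb F_{q^m}^N\}$. On this subspace,
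$$u_\sigma=2(\ell_\sigma\cdot b)(\ell_\sigma\cdot v),\qquad\varphi_{(\sigma,\sigma')}=(\ell_\sigma\cdot b)(\ell_{\sigma'}\cdot v)+(\ell_\sigma\cdot v)(\ell_{\sigma'}\cdot b).$$
Again $u_\sigma$ determines $\ell_\sigma\cdot v$, so $D$ is admissible of size $q^{mN}$.

Proposition 6 now gives all the achievability statements, for any allowed $k$ and $P$. Choosing $k$ and $P$ as in the proof of Theorem 12 gives (6) with $h=2$ for even $q$. The exponent there tends to $1/7$. ∎

**Remark 15.** The $p$-th roots taken by our decoders are essential. Suppose that the encoders and decoders of a code are polynomial maps, and that decoding returns the message as a formal polynomial identity. Differentiating at one point gives matrices $G_j$ and $R_i$ such that $G_jF_{j,i}R_i$ is the identity for $j=i$ and zero otherwise. These define a linear code of the same rate. The linear code in Theorem 14 is such a derivative of $v\mapsto v^\top v$, and its desired signal vanishes in characteristic 2.

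In Theorem 14 the characteristic affects the additive rate region but not $\mathcal R$. We now show that it affects $\mathcal R$ itself once the network is reversed. The *reverse* of $\mathcal L=(n,\boldsymbol s,\boldsymbol t,F)$ is $\mathcal L^\top=(n,\boldsymbol t,\boldsymbol s,F^\top)$.

From now on, $G$ is a finite $\mathbb F_2$-space, random variables have finite range, and entropy $\mathbf H$ and mutual information $\mathbf I$ are in bits. For a subspace $B$, we write $U_B$ for a uniform variable on $B$, independent of all others. Thus $\mathbf H(X+U_B)=\mathbf H(X\bmod B)+\dim B$.

The *entropic Ruzsa distance* of two $G$-valued variables is
$$d[X;X']=\mathbf H(X+X')-\tfrac12\mathbf H(X)-\tfrac12\mathbf H(X'),$$
computed for independent copies. It is non-negative and satisfies the triangle inequality [18]. We use the polynomial Freiman–Ruzsa theorem in the following form.

**Theorem 16** ([18, Theorem 1.8]). There is an absolute constant $C_0$ such that, for all $G$-valued $X$ and $X'$, some subspace $B\subseteq G$ satisfies $d[X;U_B]\le C_0\,d[X;X']$.

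Let $X$ be $G$-valued and let $T$ be another random variable. For $a\in[0,1]$, call the pair $(X,T)$ *$a$-dense* if $\mathbf H(X\bmod B\mid T)\ge a\dim(G/B)$ for every subspace $B\subseteq G$.

**Lemma 17.** Let $\gamma=1/(4C_0+4)$. If $(X,T)$ is $a$-dense and $(X',T')$ is an independent copy, then $(X+X',(T,T'))$ is $\big(a+\gamma a(1-a)\big)$-dense.

*Proof.* The hypothesis passes to quotients of $G$, so it suffices to bound $\mathbf H(X+X'\mid T,T')$. Write $X_t$ for $X$ conditioned on $T=t$. Put $\eta=\mathbf H(X\mid T)$ and
$$\Delta=\mathbf H(X+X'\mid T,T')-\eta=\mathbb E\,d[X_T;X_{T'}].$$
Choose $t_0$ with $\mathbb E\,d[X_T;X_{t_0}]\le\Delta$, and then $t_1$ with $d[X_{t_1};X_{t_0}]\le\Delta$. By Theorem 16 and the triangle inequality, there is a subspace $B$ with $\mathbb E\,d[X_T;U_B]\le(C_0+1)\Delta$. With $\eta_1=\mathbf H(X\bmod B\mid T)$, this reads
$$\rho:=2\eta_1+\dim B-\eta\le2(C_0+1)\Delta.$$

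Since $\eta\le\eta_1+\dim B$, we have $\rho\ge\eta_1\ge a(\dim G-\dim B)$. Also $\rho\ge\dim B-\eta$. Hence $2\rho\ge(1+a)\rho\ge a(\dim G-\eta)$, which gives
$$\eta+\Delta\ge\eta+\gamma a(\dim G-\eta).$$
The right-hand side increases with $\eta$, and $\eta\ge a\dim G$. The lemma follows. ∎

Iterating shows that a long sum of independent variables is almost invariant under a subspace that almost contains a translate of a typical summand.

**Lemma 18.** There is an absolute integer $C\ge2$ with the following property. Let $0<\theta\le1/2$ and $\kappa\ge\theta^{-C}$. Let $X_1,\dots,X_\kappa$ be independent $G$-valued variables with sum $S$. Then some subspace $B\subseteq G$ satisfies
$$\mathbb E_i\,\mathbf H(X_i\bmod B)\le\theta\dim G\qquad\text{and}\qquad\mathbf H(S+U_B)-\mathbf H(S)\le2\theta\dim G.$$

*Proof.* Let $B$ minimize $\mathbb E_i\mathbf H(X_i\bmod B)+\theta\dim B$. Comparing with $G$ gives the first inequality.

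Choose $i$ uniformly and let $T=(i,X_i\bmod B)$. Let $X\in B$ be $X_i$ minus a fixed representative of its coset. Comparing $B$ with its subspaces shows that $(X,T)$ is $\theta$-dense in $B$.

Each application of Lemma 17 multiplies $a/(1-a)$ by $(1+\gamma-\gamma a)/(1-\gamma a)\ge1+\gamma$. Put $C_1=2/\log_2(1+\gamma)$. There is then a power of two $l\le2\theta^{-C_1}$ such that the sum of $l$ independent copies of $X$, given the corresponding copies of $T$, has entropy at least $(1-\theta)\dim B$.

Take $C\ge2C_1+3$. The $l$ sampled indices fail to be distinct with probability at most $l^2/\kappa\le\theta$. So some set $I$ of $l$ distinct indices satisfies
$$\mathbf H\Big(\sum_{i\in I}X_i\ \Big|\ (X_i\bmod B)_{i\in I}\Big)\ge(1-2\theta)\dim B.$$
By independence, the left-hand side equals the entropy of $S$ given $(X_i\bmod B)_{i\in I}$ and $(X_i)_{i\notin I}$. This is at most $\mathbf H(S\mid S\bmod B)$. Finally, $\mathbf H(S+U_B)-\mathbf H(S)=\dim B-\mathbf H(S\mid S\bmod B)$. ∎

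**Theorem 19.** There is an absolute constant $c>0$ such that, for arbitrarily large $n$, there is an integer LMUC $\mathcal L$ with $n$ pairs, and an integer $N\geq1$, satisfying:

1. $\mathcal R(\mathcal L_q)=[0,N]^n$ for every $q$;
2. $\mathcal R(\mathcal L_q^\top)=[0,N]^n$ for every odd $q$;
3. $\Sigma(\mathcal L_q^\top)\le n^{-c}\cdot nN$ for every even $q$.

*Proof.* Take the template of Example 13 with $r=6$. Put
$$\theta=M^{-2},\qquad k=M^{2C}+1,\qquad L=\lceil\sqrt{NQ^3}\,\rceil,$$
and note that $L\le M$. Let $P$ be a prime between $k$ and $2k$, and let $\mathcal L=\mathcal L(\mathcal T,k,P)$.

Statement 1 was shown in the proof of Theorem 14. For odd $q$, that proof gives a linear code. Its generator matrices $G_j$ and decoding matrices $R_i$ satisfy $G_iF_{i,i}R_i=I_N$ and $G_jF_{j,i}R_i=0$ for $j\neq i$. Transposing shows that the row spaces of the $R_i^\top$ form an unambiguous code of rate $(N,\dots,N)$ for $\mathcal L_q^\top$. Statement 2 follows as in Proposition 6.

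Now let $q$ be even. Fix an unambiguous $m$-code for $\mathcal L_q^\top$, and let the sources emit independent uniform codewords. Let $W=\mathbb F_{q^m}$ and $w=\dim_{\mathbb F_2}W$.

*Step 1: the reversed channel.* The input of source $i$ has a coordinate $a_{i,y}\in W$ for each $y\in Y$. It also has coordinates $b_{i,j},b'_{i,j}\in W$ for each $j\neq i$ sharing a clique with $i$. If that clique has type $(y,\tau)$, put $\xi_{i,j}=(a_{i,y},b_{i,j},b'_{i,j})\in W^3$.

Identify each form with its coefficient vector in $\mathbb F_2^s$, and define $\beta_\tau:W^3\to W^s$ by
$$\beta_\tau(a,b,b')=a\varphi_\tau+bu_{\tau_1}+b'u_{\tau_2}.$$
By Definition 5, terminal $j$ observes $A_j+Z_j$, where
$$A_j=\sum_{y\in Y}a_{j,y}u_y,\qquad Z_j=\sum_{\tau\in\Omega^2}\beta_\tau(S_{j,\tau}),\qquad S_{j,\tau}=\sum_{y\in Y}\ \sum_{i\in\Gamma_j(y,\tau)\setminus\{j\}}\xi_{i,j}.$$
For fixed $j$, the summands $\xi_{i,j}$ come from distinct sources other than $j$. They are therefore independent of each other and of source $j$.

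*Step 2: replacing the interference by a subspace.* Each $S_{j,\tau}$ has $N(k-1)\ge\theta^{-C}$ summands. Lemma 18 gives subspaces $B_{j,\tau}\subseteq W^3$ with
$$\mathbb E_i\,\mathbf H(\xi_{i,j}\bmod B_{j,\tau})\le3\theta w,\qquad\mathbf I\big(U_{B_{j,\tau}};\,S_{j,\tau}+U_{B_{j,\tau}}\big)\le6\theta w,\tag{7}$$
where $i$ ranges over the sources in $S_{j,\tau}$.

Let $B_j=\sum_\tau\beta_\tau(B_{j,\tau})$. The variable $\sum_\tau\beta_\tau(U_{B_{j,\tau}})$ is uniform on $B_j$. Independence across the $M^2$ values of $\tau$ and data processing give
$$\mathbf H(Z_j+U_{B_j})-\mathbf H(Z_j)\le6\theta wM^2=6w.$$
Since the code is unambiguous, $\alpha_jw=\mathbf H(A_j+Z_j)-\mathbf H(Z_j)$. Moreover,
$$\mathbf H(A_j+Z_j)\le\mathbf H(A_j+Z_j+U_{B_j})\le\mathbf H(A_j\bmod B_j)+\mathbf H(Z_j+U_{B_j}).$$
It follows that
$$\alpha_jw\le\mathbf H(A_j\bmod B_j)+6w.\tag{8}$$

*Step 3: applying Lemma 10.* Fix a non-degenerate symmetric $\mathbb F_2$-bilinear form on $W$ and extend it coordinatewise to $W^s$. Let $V_j=B_j^\perp$. For $a\in W$ and a subspace $J\subseteq W$, write $a[J]$ for the restriction of $\langle a,\cdot\rangle$ to $J$. Then $\omega_{i,y}(J)=\mathbf H(a_{i,y}[J])$ is a gauge.

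The class $A_j\bmod B_j$ is determined by the functional $v\mapsto\sum_y\langle a_{j,y},u_y(v)\rangle$ on $V_j$. Its restriction to $V_j^0$ is determined by the variables $a_{j,y}[u_y(V_j^0)]$. Lemmas 9 and 10 therefore give
$$\mathbf H(A_j\bmod B_j)\le Lw+3Q^3\sum_{y\in Y}\left(\frac wL+\mathbb E_\tau\,\omega_{j,y}\big(J_\tau(V_j)\big)\right).\tag{9}$$

*Step 4: averaging over cliques.* For users $i,j$ in a clique $\Gamma$ of type $(y,\tau)$, put $e_{i,j}=\omega_{i,y}(J_\tau(V_j))$.

If $v\in V_j$ is killed by $u_{\tau_1}$ and $u_{\tau_2}$, and $(a,b,b')\in B_{j,\tau}$, then $\langle a,\varphi_\tau(v)\rangle=\langle\beta_\tau(a,b,b'),v\rangle=0$. So for $i\ne j$, the variable $a_{i,y}[J_\tau(V_j)]$ is a function of $\xi_{i,j}\bmod B_{j,\tau}$. By (7), the average of $e_{i,j}$ over all cliques and all $i\ne j$ in them is at most $3\theta w$.

Let $\Gamma'\subseteq\Gamma$ have size $L$, and let $S=\sum_{i\in\Gamma'}a_{i,y}$. The summands are independent, so
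$$w\ge\sum_{j\in\Gamma'}\mathbf I(a_{j,y};S)\ge\sum_{j\in\Gamma'}\mathbf I\big(a_{j,y};S[J_\tau(V_j)]\big)\ge\sum_{j\in\Gamma'}\Big(e_{j,j}-\sum_{i\in\Gamma'\setminus\{j\}}e_{i,j}\Big).$$
The last step uses that the entropy of an independent sum is at least that of one summand and at most the sum of the entropies. Averaging over $\Gamma'$ and $\Gamma$, and using $L^2\theta\le1$, gives
$$\mathbb E_{j,y,\tau}\,\omega_{j,y}\big(J_\tau(V_j)\big)\le\frac wL+3L\theta w\le\frac{4w}L.$$

Combining this with (8) and (9), we obtain
$$\frac1n\sum_j\alpha_j\le L+\frac{15NQ^3}L+6\le20\sqrt{NQ^3}.$$
Since $N\ge(Q/2)^6/6!$, it follows that $\Sigma(\mathcal L_q^\top)/(nN)=O(Q^{-3/2})$. On the other hand, $n\le2k^2\le8Q^{24C}$. Statement 3 thus holds with $c=1/(24C)$ for all large $Q$. ∎

**Remark 20.** The proof bounds the sum of the mutual informations between each source and its terminal, for arbitrary independent inputs. By Fano's inequality, statement 3 therefore also holds for codes with vanishing error probability.

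## 6 Conclusions

Over every finite field there are networks with a fixed linear network code on which nonlinear external codes outperform all vector-linear ones by a polynomial factor in the number of users. The advantage comes from polynomial encoders whose decoding requires $p$-th roots. A variant of the construction shows that the sum capacity can depend polynomially on the characteristic and, in even characteristic, on the direction of communication.

We have not determined the largest possible gap. Its exponent is at least $1/9$ over every finite field, at least $1/7$ in characteristic 2, and at most $1$. Our constructions also leave open whether a polynomial gap occurs when every source and terminal has a single edge.
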